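# Minimax structure identification and oracle estimation in geographically weighted quantile regression under collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure identification in geographically weighted quantile regression asks which coefficients vary over space, which are constant and which are zero. We determine how collinearity limits this task. We assume a fixed number of covariates with controlled leverages, evenly spread sites in the plane, smooth quantile surfaces, and independent errors whose densities are Lipschitz and bounded below at the quantile. The Gram matrix of the covariates must be stable over the region studied, but it may be arbitrarily ill-conditioned.

Let $V$ be the variance inflation factor of a covariate, and let $V_A$ be its variance inflation factor among the covariates whose coefficients vary. For $V\le n$, the smallest variation that can be attributed to a coefficient with bounded second derivatives, while controlling false discoveries, is of order
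$$(\sqrt{VV_A}/n)^{2/5}+\sqrt{V/n}.$$
One rule attains this boundary without knowing which coefficients vary, and a local version holds on sub-regions. The same rule estimates the coefficient at the rate $(V_A/n)^{1/3}+\sqrt{V/n}$, with no minimum signal condition. This is the minimax rate of an oracle that knows which coefficients vary. In the Gaussian limit experiment for patchwise estimates, with $V/V_A$ bounded, the exact price of collinearity is $V\sqrt{V_A/(2V-V_A)}$.

**Keywords:** Geographically weighted quantile regression; Structure identification; Local collinearity; Variance inflation factor; Minimax testing; Oracle property

## 1. Introduction

Geographically weighted regression (GWR) (Brunsdon et al., 1996) uses local least squares to fit the model
$$Y_i=\sum_{j=1}^p\beta_j(s_i)x_{ij}+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $s_i$ is the $i$th site. Geographically weighted quantile regression (GWQR) (Chen et al., 2012) takes the $\tau$th quantile of $\epsilon_i$ to be zero and uses the check loss of Koenker and Bassett (1978). Both methods return a non-constant map for every coefficient, so the analyst must decide which maps show real variation.

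Shrinkage methods for this decision were developed for varying coefficient models by Hu and Xia (2012) and Tang et al. (2012), and for GWR by Wang and Li (2017). Wang, Xu and Yan (2018) proposed the GWQlasso, which labels each coefficient of a GWQR model as varying (V), constant (C) or zero (Z). They stated selection consistency and an oracle property. Hou et al. (2025) gave a graph-based alternative. The theory in these last two papers assumes that the moment matrix of the covariates, or its limit, is fixed and nonsingular. It does not quantify the effect of conditioning.

Conditioning, however, is a central concern in practice. Wheeler and Tiefelsdorf (2005) showed that local collinearity distorts GWR maps, and the extent of the damage has been debated since (Páez et al., 2011; Fotheringham and Oshan, 2016). Local variance inflation factors (VIFs) are a standard diagnostic (Gollini et al., 2015; Comber et al., 2020). Wang, Xu and Yan (2018) point out that local collinearity had not been studied for GWQR. In their Table 2, at correlation 0.9, a constant coefficient is labelled V in as many as 165 of 200 replications.

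The variance of the $j$th estimated map is proportional to the VIF $V_j$. This suggests that collinearity reduces the sample size from $n$ to $n/V_j$. We show that the loss is often much smaller. Let $A$ be the set of varying coefficients, and let $V_{j|A}\le V_j$ be the VIF computed from the covariates in $A$ alone. Under the conditions summarized in the abstract and listed in Section 3.2, we prove the following.

1. For deciding whether $\beta_j$ varies, the effective sample size is $n/\sqrt{V_jV_{j|A}}$, apart from a parametric term. The upper and lower bounds match up to constants. They also match on any sufficiently large square window with a stable Gram matrix, in terms of the local VIFs (Theorem 1).
2. For estimating $\beta_j$, the effective sample size is $n/V_{j|A}$, apart from the same parametric term. This gives an oracle property that holds uniformly in the signal strength and the conditioning (Theorem 2).
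3. In a Gaussian limit experiment with a separate information matrix on each patch, and with $V_j/V_{j|A}$ bounded, we find the exact minimax power (Theorem 3).

The geometric mean has a simple source. A valid test must use the full-model map of $\beta_j$, because any other coefficient might vary under the null hypothesis. The *pattern* to look for in that map can be learned from a more precise, restricted fit. Each fit contributes the square root of its variance. To avoid choosing the restricted fit, we regress the map of $\beta_j$ from one half of the data on all the maps from the other half.

Several ingredients have precedents. The exponent $2/5$ and the random-sign priors come from nonparametric testing (Ingster and Suslina, 2003; for varying coefficients, Fan et al., 2001). Testing along an estimated direction is used with weak instruments (Dufour and Jasiak, 2001; Kleibergen, 2002) and in the projected covariance measure (Lundborg et al., 2024). Products of two precisions occur in testing with unequal samples (Bhattacharya and Valiant, 2015; Gerber and Polyanskiy, 2024). Our selection step follows Birgé and Massart (2001). As far as we know, the dependence on collinearity in Theorems 1–3 is new, for mean regression as well as for quantile regression.

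Section 2 sets up the model and the local estimates. Section 3 presents the method and the theorems, and Section 4 gives the algorithm. Section 5 evaluates the exact constant in examples, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Geographically weighted quantile regression model

### 2.1. Model and notations

We consider model (1) with fixed sites $s_i\in[0,1]^2$, fixed covariates $x_i\in\mathbb R^p$, and $P(\epsilon_i\le0)=\tau$. Write $\beta=(\beta_1,\dots,\beta_p)^T$. The Euclidean and operator norms are denoted by $|\cdot|$ or $\|\cdot\|$, and $P_U$ is the orthogonal projection on a subspace $U$.

Divide the map into $q^2$ equal square *cells*, where $q$ is a power of two of order $n^{1/4}$. A *window* $W$ is a dyadic square of side $\ell\ge1/q$, and $n_W$ is its number of sites. The whole map is the window with $\ell=1$. A function on $W$ is identified with its vector of values at the sites. Put
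$$\operatorname{rms}_W(g)=\|g\|/\sqrt{n_W},\qquad \operatorname{sd}_W(g)=\min_{c\in\mathbb R}\operatorname{rms}_W(g-c).$$

The local Gram matrix is $\Sigma=n_W^{-1}\sum_{s_i\in W}x_ix_i^T$, and $|y|_\Sigma^2=y^T\Sigma y$. For $j\in A\subset\{1,\dots,p\}$, define
$$V_j=(\Sigma^{-1})_{jj},\qquad V_{j|A}=\big((\Sigma_{AA})^{-1}\big)_{jj}.\tag{2}$$
For standardized covariates these are the local VIFs in the full model and in the model restricted to $A$. They satisfy $1/\Sigma_{jj}\le V_{j|A}\le V_j$. Their dependence on $W$ is left implicit.

### 2.2. Local-linear GWQR on cells

Take a cell with $T$ sites. Its local-linear model consists of the vectors $(x_i^T\alpha(s_i))_i$ with $\alpha:\mathbb R^2\to\mathbb R^p$ affine. Write these vectors as $(z_i^T\gamma)_i$, where the $z_i$ have dimension at most $3p$ and $T^{-1}\sum_i z_iz_i^T=I$. Then $|z_i|^2/T$ is the leverage of site $i$.

Choose $2M$ disjoint *batches* of $m=\lfloor\sqrt T\rfloor$ sites, where $M=\lfloor T/(2m)\rfloor$, so that on each batch
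$$\tfrac12I\preceq\frac1m\sum z_iz_i^T\preceq2I,\qquad\frac1m\sum|z_i|^3\le C.\tag{3}$$
Lemma 1 shows that this is possible under our conditions.

Label $M$ of the batches $I_{t_0},\dots,I_{t_1}$, where $t_1=t_0+M-1$. Let $\gamma_{t_0}$ be an ordinary quantile regression fit on $I_{t_0}$. Refine it by the Robbins–Monro (1951) recursion
$$\gamma_t=\operatorname{proj}\Big[\gamma_{t-1}+\frac{a}{tm}\sum_{i\in I_t}z_i\big(\tau-1\{Y_i<z_i^T\gamma_{t-1}\}\big)\Big],\qquad t_0<t\le t_1,\tag{4}$$
where proj is the projection on the ball of radius 2 about $\gamma_{t_0}$. The constants $a$ and $t_0$ are specified in the proof of Lemma 2.

On the cell, let $\hat\beta$ be an affine function with $x_i^T\hat\beta(s_i)=z_i^T\gamma_{t_1}$. The other $M$ batches give a second, independent set of maps $\hat\beta'$. The recursion reduces the bias to order $1/T$ without estimating any density.

## 3. The cross-regression method

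### 3.1. Penalized estimation

Fix a family $\mathcal W$ of windows, a list $\mathcal H$ of dyadic side lengths, and an error probability $\eta$. Set
$$w=\log\big(e|\mathcal W||\mathcal H|/\eta\big).$$

For a window $W$ and $h\in\mathcal H$ with $h\le\ell$, let $\Pi_h$ be the projection on the functions that are affine on each dyadic square of side $h$ in $W$. Consider the subspaces
$$S_Z=\{0\},\qquad S_C=\operatorname{span}\{1\},\qquad S_h=\operatorname{span}\{1,\Pi_h\hat\beta_1',\dots,\Pi_h\hat\beta_p'\}.$$
Give them the weights $k(S_Z)=0$, $k(S_C)=1$ and $k(S_h)=2$. For each $j$, let $\hat S$ minimize
$$\|\hat\beta_j-P_S\hat\beta_j\|^2+\lambda^2wV_j\,k(S).\tag{5}$$

Coefficient $j$ is labelled Z, C or V on $W$ according as $\hat S$ is $S_Z$, $S_C$ or some $S_h$. Its final estimate is $\tilde\beta_j=P_{\hat S}\hat\beta_j$. However small $h$ is, the regression in (5) has at most $p+1$ regressors.

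### 3.2. Theoretical properties

Fix constants $K$ and $L$. We take $K$ large enough that (C1) admits the normal law with variance one and $\tau$th quantile zero. This law is what "normal errors" means below.

**(C1)** The errors are independent. Each $\epsilon_i$ has $\tau$th quantile zero and a $K$-Lipschitz density $f_i$ with $f_i(0)\ge1/K$.

**(C2)** We have $1/K\le q/n^{1/4}\le K$. In every cell, $1/K\le T/\sqrt n\le K$, $T^{-1}\sum_i|x_i|^2\le K$ and $T^{-1}\sum_i|z_i|^6\le K$.

**(C3)** The function $\beta$ is twice continuously differentiable, and in every cell
$$T^{-1}\sum_i\ \sup_{s\in\text{cell}}\|D^2(x_i^T\beta)(s)\|^2\le L^2 .$$

**(C4)** For each $W\in\mathcal W$, the matrix $\Sigma$ is positive definite. For every cell in $W$ and every affine $\alpha:\mathbb R^2\to\mathbb R^p$,
$$K^{-1}\sum_i|\alpha(s_i)|_\Sigma^2\le\sum_i(x_i^T\alpha(s_i))^2\le K\sum_i|\alpha(s_i)|_\Sigma^2,$$
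where the sums run over the sites of the cell.

**Remark 1.** No condition bounds the smallest eigenvalue of $\Sigma$. Different windows may have entirely different near-dependences. The errors need no moments and need not be identically distributed.

The leverage bound and (C4) are invariant under invertible linear transformations of the covariates. Consider a regular lattice with an intercept and standardized Gaussian covariates drawn independently across sites. Then (C2) and (C4) hold with probability tending to one, with $K$ independent of the correlation matrix.

Condition (C3) bounds the curvature of the quantile surfaces. Under (C2) it holds, for a suitable $L$, whenever all the coefficients have bounded second derivatives.

Throughout, $c$ and $C$ are positive constants that depend only on $(p,\tau,K,L)$, and $c_\eta$ may also depend on $\eta$. For $j\in A$, define
$$r_{j,A}(W)=\left(\frac{\sqrt{V_jV_{j|A}}}{n\ell}\right)^{2/5}+\sqrt{\frac{V_j}{n\ell^2}}.\tag{6}$$
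We require that, for each $W\in\mathcal W$ and each pair $j\in A$, the list $\mathcal H$ contain the largest dyadic numbers $h_1$ and $h_2$ with
$$h_1\le\min\Big\{\ell,\big(\sqrt{V_jV_{j|A}}/(n\ell)\big)^{1/5}\Big\},\qquad h_2\le\min\big\{\ell,(V_{j|A}/n)^{1/6}\big\}.\tag{7}$$
These numbers depend only on the design, and there are at most $p2^p$ of them per window.

**Theorem 1 (Identification boundary).** *Suppose that (C1)–(C4) hold. There are constants $a,t_0,\lambda,n_0$, depending only on $(p,\tau,K,L)$, such that the following holds for $n\ge n_0$ and $e^{-n^{1/5}}\le\eta<1/4$.*

*(a) With probability at least $1-\eta$, simultaneously for all $W\in\mathcal W$ and all $j$:*

- *(i) If $\beta_j$ is constant on $W$, it is not labelled V. If it is zero on $W$, it is labelled Z.*
- *(ii) If $\beta_j$ is constant on $W$ and $|\beta_j|>C\sqrt{wV_j/(n\ell^2)}$, it is labelled C.*
- *(iii) Let $A$ be the set of coefficients that are not constant on $W$. If $j\in A$, $\sup_W\|D^2\beta_j\|\le L$ and $\operatorname{sd}_W(\beta_j)>C\sqrt w\,r_{j,A}(W)$, then $j$ is labelled V.*

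*(b) Let the errors be normal. Fix $W\in\mathcal W$ and $j\in A$, and suppose that $V_j\le n\ell^6$. Take any rule that labels $j$ as V with probability at most $\eta$ whenever $\beta$ satisfies (C3) and $\beta_j\equiv0$. Then there is a $\beta$ satisfying (C3), with*
$$\sup\|D^2\beta_j\|\le L,\qquad\beta_l\equiv0\ \ (l\notin A),\qquad\operatorname{sd}_W(\beta_j)\ge c_\eta\,r_{j,A}(W),$$
*at which the rule labels $j$ as V with probability at most $2\eta$.*

*(c) Let the errors be normal and let the whole map belong to $\mathcal W$. Any rule that labels $j$ as Z with probability at least $1-\eta$ at $\beta=0$ does so with probability at least $1-2\eta$ at some constant $\beta$ with $\beta_j=c_\eta\sqrt{V_j/n}$.*

For a fixed number of windows and fixed $\eta$, the factor $w$ can be taken bounded. Parts (a) and (b) then identify (6) as the minimax boundary. The rule in (b) may know $A$, whereas cross-regression does not.

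On the whole map, the second term of (6) dominates once $V_j\ge(nV_{j|A}^2)^{1/3}$. From that point on, showing that a coefficient varies is no harder, in order of magnitude, than showing that a constant coefficient is nonzero.

**Theorem 2 (Oracle property).** *Suppose that the assumptions of Theorem 1 hold.*

*(a) On the event in Theorem 1(a), for all $W\in\mathcal W$ and all $j$, the following bounds hold. If $\beta_j$ is constant on $W$, then $\operatorname{rms}_W(\tilde\beta_j-\beta_j)\le C\sqrt{wV_j/(n\ell^2)}$. If $\beta_j$ is not constant on $W$ and $\sup_W\|D^2\beta_j\|\le L$, then*
$$\operatorname{rms}_W(\tilde\beta_j-\beta_j)\le C\left\{\Big(\frac{V_{j|A}}{n}\Big)^{1/3}+\sqrt{\frac{wV_j}{n\ell^2}}\right\},\tag{8}$$
*where $A$ is the set of coefficients that are not constant on $W$.*

*(b) Let $W\in\mathcal W$ be the whole map, let the errors be normal, and fix $j\in A$. For every estimator of $\beta_j$, even one that knows $A$, there is a $\beta$ with the following properties. It satisfies (C3) and $\sup\|D^2\beta_j\|\le L$, its coefficients outside $A$ are constant, and with probability at least $1/8$ the rms error of the estimator is at least*
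$$c\big\{(V_{j|A}/n)^{1/3}+\sqrt{V_j/n}\big\}.$$

Theorem 2 does not require the labels to be correct, so it needs no lower bound on the signals. As an example, take the whole map with $V_j=n^{1/3}$ and $V_{j|A}$ bounded. The estimation rate is $n^{-1/3}$, as it is for orthogonal covariates, and the identification boundary is also $n^{-1/3}$. Replacing $n$ by $n/V_j$ in the usual rates would give $n^{-2/9}$ and $n^{-4/15}$.

**Remark 2.** The lower bounds use surfaces proportional to vectors built from the regression coefficients of covariate $j$ on the other covariates, in the full model and within $A$. If these regression coefficients are bounded, the lower bounds also hold in the smaller class where every $\beta_l$ has bounded second derivatives. The constants then depend on that bound.

### 3.3. The exact price of collinearity

Theorems 1 and 2 leave constants unspecified. To obtain an exact one, consider $N$ patches on which the coefficients take the values $b_1,\dots,b_N\in\mathbb R^p$, and independent observations
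$$\hat b_R\sim N_p(b_R,H_R^{-1}),\qquad R=1,\dots,N,\tag{9}$$
with known positive definite matrices $H_R$.

For normal errors, (9) is the exact law of patchwise least squares. For identically distributed errors with density $f$ and fixed $N$, it is the usual large-sample law of patchwise regression quantiles (Koenker and Bassett, 1978), with
$$H_R=\frac{f(0)^2}{\tau(1-\tau)}\sum_{i\in R}x_ix_i^T .$$

Fix $j\in A$. Define $V_R$ and $V_{A,R}$ by (2) with $H_R$ in place of $\Sigma$, and put
$$\sigma_R^2=V_R\sqrt{\frac{V_{A,R}}{2V_R-V_{A,R}}}.\tag{10}$$
The null hypothesis is that $b_{Rj}$ does not depend on $R$, with the other coordinates unrestricted. The alternative is that $b_{Rl}$ does not depend on $R$ for $l\notin A$, and that
$$\min_{c\in\mathbb R}\sum_R(b_{Rj}-c)^2/\sigma_R^2\ge\delta\sqrt{2N}.\tag{11}$$

**Theorem 3 (Exact constant).** *In experiment (9), fix $\delta>0$ and $\eta\in(0,1)$. Let $N\to\infty$ with $\max_RV_R/V_{A,R}$ bounded. Among tests of asymptotic size at most $\eta$, the largest attainable limit of the minimum power over the alternative is $\Phi(\delta+\Phi^{-1}(\eta))$.*

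The law of the single map $(\hat b_{Rj})_R$ does not depend on the other coefficients. A test based on that map alone is therefore subject to the case $A=\{1,\dots,p\}$ of Theorem 3, in which $\sigma_R^2=V_R$. When the $H_R$ are equal, such a test needs at least $\sqrt{2V_R/V_{A,R}-1}$ times as many observations per patch as the optimal test.

## 4. Computational algorithm

**Algorithm 1: Cross-regression for GWQR**

1. In each cell, compute the $z_i$ and form batches satisfying (3).
2. Run (4) on the two halves to obtain $\hat\beta$ and $\hat\beta'$.
3. For each window and each $h\in\mathcal H$ with $h\le\ell$, compute $\Pi_h\hat\beta'_1,\dots,\Pi_h\hat\beta'_p$.
4. For each $j$, regress $\hat\beta_j$ on $S_Z$, $S_C$ and each $S_h$, and minimize (5).
5. Return the labels and the maps $\tilde\beta_j$.

Conditions (3) and (C4) involve only the design, so they can be checked before the responses are used. A convenient list $\mathcal H$ consists of all dyadic sides between $1/q$ and 1, which contains (7) for large $n$. For fixed $\eta$ this gives $w=O(\log\log n)$ with one window. It gives $w=O(\log n)$ when every window satisfying (C4) is scanned.

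## 5. Numerical illustration

The simulations of Wang, Xu and Yan (2018) use an intercept $x_1$ and Gaussian covariates $x_2,\dots,x_6$ with correlations $\rho^{|j-k|}$. Table 1 evaluates (10) for this design at $\rho=0.9$. The entries are calculations for experiment (9), not simulation results. The price is the factor by which the sample size must grow to match the power available with orthogonal covariates.

**Table 1.** Exact price of collinearity at $\rho=0.9$.

| Varying set $A$ | $j$ | Price using map $j$ alone, $V_j$ | $V_{j\mid A}$ | Optimal price |
|---|---|---|---|---|
| $\{1,2\}$, their Model (I) | 2 | 5.26 | 1 | 1.71 |
| $\{1,2,3\}$, their Model (II) | 2 | 5.26 | 5.26 | 5.26 |
| $\{1,2,3\}$, their Model (II) | 3 | 9.53 | 5.26 | 5.89 |
| $\{1,4\}$ | 4 | 9.53 | 1 | 2.24 |

The second row shows that the full VIF is paid when the covariate responsible for the collinearity also has a varying coefficient. At the other extreme, $V_j=100$ and $V_{j|A}=1$ give a price of 7.09.

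## 6. Conclusions and discussions

Under (C1)–(C4), the usual VIF measures the difficulty of separating a constant coefficient from zero on the whole map. Detecting variation is governed by the geometric mean of two VIFs, and estimating a varying coefficient by the smaller of them. In both cases the usual VIF appears on its own only in a parametric term.

The results have limits. They assume independent errors and fixed $p$. Theorems 1 and 2 do not cover windows in which the Gram matrix changes by more than a constant factor. The tuning constants depend on $K$ and $L$, and we have not calibrated them for small samples. Theorem 3 concerns experiment (9), and its optimal test uses $A$. We do not claim that cross-regression attains that exact constant.

## Appendix A. Proofs

In A.1–A.3, $n\ge n_0$. By (C2), $m\asymp M\asymp n^{1/4}$, $n_W\asymp n\ell^2$ and $V_{j|A}\ge1/K$.

### A.1. The cell estimates

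**Lemma 1.** *Under (C2), batches satisfying (3) exist.*

*Proof.* We use the Steinitz lemma (Grinberg and Sevast'yanov, 1980). It states that vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$.

By (C2), $\max_i|z_i|\le(KT)^{1/6}$. Hence the vectors
$$\Big(T^{-1/3}(z_iz_i^T-I),\ \ T^{-1/2}\big(|z_i|^3-T^{-1}\textstyle\sum_k|z_k|^3\big)\Big)$$
are bounded and sum to zero. Order them by the lemma and take consecutive runs of length $m$. On each run, the average of $z_iz_i^T$ is $I+O(T^{-1/6})$ and the average of $|z_i|^3$ is bounded. ∎

For $\theta\in\mathbb R^p$, let $e(\theta)=\big(\theta^T(\hat\beta-\beta)(s_i)\big)_{s_i\in W}$, and define $e'(\theta)$ in the same way from $\hat\beta'$.

**Lemma 2.** *Under (C1)–(C4), there is an event of probability at least $1-e^{-cn^{1/4}}$, determined by the starting values in (4), on which the following holds conditionally on those values. The maps $\hat\beta$ and $\hat\beta'$ are independent. For every $W\in\mathcal W$, every $\theta$, every fixed subspace $U\subset\mathbb R^{n_W}$ and every $x\ge1$,*
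$$P\big\{\|P_Ue(\theta)\|^2>C\,\theta^T\Sigma^{-1}\theta\,(\dim U+x)\big\}\le e^{-x}.\tag{12}$$
*The same bound holds for $e'(\theta)$.*

*Proof.* Fix a cell. Let $\alpha$ be the linear Taylor polynomial of $\beta$ at its centre, and write $x_i^T\alpha(s_i)=z_i^T\gamma^*$. Then $Y_i=z_i^T\gamma^*+\nu_i+\epsilon_i$, and (C3) gives
$$\sum_i\nu_i^2\le CTq^{-4}\le C/T.$$
Put $\varrho_t^2=m^{-1}\sum_{i\in I_t}\nu_i^2$ and $\Delta_t=\gamma_t-\gamma^*$.

*Step 1: the drift.* Let $G_i(y)=P(\epsilon_i\le y)-\tau$. By (C1), $G_i$ is $\sqrt K$-Lipschitz, and
$$|G_i(y)-f_i(0)y|\le Ky^2/2,\qquad yG_i(y)\ge c|y|\min(|y|,1).$$
Define
$$\Psi_t(\Delta)=\frac1m\sum_{i\in I_t}z_iG_i(z_i^T\Delta),\qquad J_t=\frac1m\sum_{i\in I_t}f_i(0)z_iz_i^T.$$
By (3), there is $c_0>0$ such that $c_0I\preceq J_t\preceq CI$ and, for $|\Delta|\le3$,
$$\Delta^T\Psi_t(\Delta)\ge c_0|\Delta|^2,\qquad|\Psi_t(\Delta)|\le C|\Delta|,\qquad|\Psi_t(\Delta)-J_t\Delta|\le C|\Delta|^2.\tag{13}$$
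For the first inequality, keep only the terms with $|z_i|\le R_0$. By the third-moment bound, the other terms contribute at most $C/R_0$ to the batch Gram matrix, and this is below $1/4$ for a large constant $R_0$.

Given the past, the batch average in (4) has mean $-\Psi_t(\Delta_{t-1})+O(\varrho_t)$. Its norm is always at most $C$.

*Step 2: the start.* Let $Q(\Delta)$ be the average check loss on $I_{t_0}$ at $\gamma^*+\Delta$, minus its value at $\gamma^*$. This function is convex and $C$-Lipschitz. Integrating (13) gives $EQ(\Delta)\ge c_0/2-C\varrho_{t_0}$ for $|\Delta|=1$.

Apply Hoeffding's inequality on a fixed finite net of the unit sphere. It shows that $Q>0$ on the sphere with probability at least $1-Ce^{-cm}$. By convexity, $|\Delta_{t_0}|\le1$ in that case.

A union bound over the cells and the two halves gives the event in the lemma. Condition on the starting values in this event. The projection ball then contains the unit ball about $\gamma^*$, and $|\Delta_t|\le3$ for all $t$.

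*Step 3: exponential moments.* We use a recursion for moment generating functions, in the spirit of Harvey et al. (2019). Take $a=12/c_0$ and let $t_0$ be a sufficiently large constant.

Before projection, the new error is $D_t+\zeta_t$, where $D_t$ is its conditional mean. By (13), $|D_t|\le(1-6/t)|\Delta_{t-1}|+C\varrho_t/t$. Convexity of the square then gives
$$|D_t|^2\le(1-6/t)|\Delta_{t-1}|^2+C\varrho_t^2/t.$$
By Hoeffding's lemma and (3), $\zeta_t$ is conditionally sub-Gaussian with variance proxy $\sigma_t^2=a^2/(2t^2m)$.

Put $u_t=mt/a^2$, so that $2u_t\sigma_t^2=1/t$. For a standard normal vector $\xi$, we have $e^{u|y|^2}=E\exp(\sqrt{2u}\,\xi^Ty)$. Since the projection cannot increase the error, this identity yields
$$E\big[e^{u_t|\Delta_t|^2}\mid\text{past}\big]\le(1-1/t)^{-3p/2}\exp\Big(\frac{u_t|D_t|^2}{1-1/t}\Big).$$

Now $u_t(1-6/t)/(1-1/t)\le(1-4/t)u_{t-1}$. By Jensen's inequality, $\Lambda_t=\log Ee^{u_t|\Delta_t|^2}$ therefore satisfies
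$$\Lambda_t\le(1-4/t)\Lambda_{t-1}+C/t+Cm\varrho_t^2.$$
We have $\Lambda_{t_0}\le Cm$, $\sum_tm\varrho_t^2\le C/T$ and $\prod_{k=t'+1}^t(1-4/k)\le C(t'/t)^4$. Hence $\Lambda_t\le C(1+mt^{-4})$. In particular,
$$E|\Delta_t|^2\le C\big\{(mt)^{-1}+t^{-5}\big\},\qquad E\exp(cT|\Delta_{t_1}|^2)\le C.\tag{14}$$

*Step 4: the bias.* The projection acts only if $|\Delta_{t-1}|>1/2$, and then it moves the iterate by at most $C/t$. Its effect is thus at most $C|\Delta_{t-1}|^2/t$. Since $J_t$ is deterministic, (13) gives
$$|E\Delta_t|\le(1-4/t)|E\Delta_{t-1}|+\frac Ct\big(E|\Delta_{t-1}|^2+\varrho_t\big).$$
Iterating, and using (14) and the Cauchy–Schwarz inequality, we get
$$|E\Delta_{t_1}|\le C\Big(t_1^{-4}+\frac1{mt_1}+\frac1{t_1}\sum_t\varrho_t\Big)\le\frac CT.\tag{15}$$

*Step 5: the coefficient maps.* Normalize $\theta$ so that $\theta^T\Sigma^{-1}\theta=1$. Then $|\theta^Ty|\le|y|_\Sigma$ for all $y$. By (C4), the values of $\theta^T(\hat\beta-\alpha)$ at the sites of the cell are a linear image of $\Delta_{t_1}$, with operator norm at most $C\sqrt T$.

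Applying (C4) to constant functions and using (C3) bounds the second derivatives of $\beta$ in the norm $|\cdot|_\Sigma$. Thus $|\theta^T(\beta-\alpha)|\le Cq^{-2}$ on the cell. Summing over at most $q^2$ cells and using (15) gives
$$\|Ee(\theta)\|^2\le Cq^2/\sqrt n\le C.$$

The cells are independent. So (14) implies that $E\exp\langle y,e(\theta)-Ee(\theta)\rangle\le\exp(C\|y\|^2)$ for all $y$. A union bound over a $1/2$-net of the unit sphere of $U$ proves (12). The two halves are independent because their batches are disjoint. ∎

### A.2. Proof of Theorem 1(a) and Theorem 2(a)

Fix $W$ and $j$. Let $A$ consist of $j$ and the coefficients that are not constant on $W$. Abbreviate $V=V_j$ and $V_A=V_{j|A}$. With $\iota_j$ the $j$th coordinate vector, define
$$\theta_A=\Sigma_{\cdot A}\Sigma_{AA}^{-1}\iota_j.\tag{16}$$
On the coordinates in $A$, this vector equals $\iota_j$. Hence $\theta_A^T\beta-\beta_j$ is constant on $W$. Also $\theta_A^T\Sigma^{-1}\theta_A=V_A$.

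Let $g$ be $\beta_j$ minus its mean on $W$. Let $\Pi_h^0=\Pi_h-P_{S_C}$, whose rank is at most $N_h=3(\ell/h)^2$. The space $S_h$ contains
$$d_h=\Pi_h^0(\theta_A^T\hat\beta')=\Pi_h^0g+\Pi_h^0e'(\theta_A).\tag{17}$$
If $\sup_W\|D^2\beta_j\|\le L$, Taylor's theorem gives
$$\|g-\Pi_h^0g\|\le Ch^2\sqrt{n_W}.\tag{18}$$

Apply Lemma 2 with $x=Cw$ and a union bound. For $e(\iota_j)$ we condition on $\hat\beta'$, so that the candidate spaces are fixed. With probability at least $1-\eta$, for all $W$, $j$ and $h$, and all candidate spaces $S$ and $S'$,
$$\|P_{S+S'}e(\iota_j)\|\le C_1\sqrt{wV},\tag{19}$$
$$\|\Pi_h^0e'(\theta_A)\|\le C\sqrt{V_A(N_h+w)},\qquad|\langle\Pi_h^0g,e'(\theta_A)\rangle|\le C\sqrt{wV_A}\,\|\Pi_h^0g\|.\tag{20}$$
Work on this event, and take $\lambda=2C_1$.

*No false labels.* Suppose that $\beta_j$ is constant on $W$. By (19), passing from $S_C$ to $S_h$ reduces the residual sum of squares by at most $C_1^2wV$. The penalty increases by $4C_1^2wV$, so $S_h$ is not selected. If $\beta_j=0$, the same argument shows that $S_Z$ beats every other space. This proves (i).

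*Detection of variation.* Let $r_1$ be the first term in (6), and take $h=h_1$, so that $h^2\le r_1$. Assume the hypothesis of (iii), with a sufficiently large constant.

By (18), $\|\Pi_h^0g\|\ge\|g\|/2$. Moreover, $\|g\|$ exceeds a large multiple of $\sqrt{wV}$, which is at least $\sqrt{wV_A}$. Hence (17) and (20) give
$$\langle g,d_h\rangle\ge\|g\|^2/8,\qquad\|d_h\|\le2\|g\|+C\sqrt{V_AN_h}.$$
Since $d_h\in S_h$,
$$\|P_{S_h}g\|\ge c\min\Big\{\|g\|,\ \frac{\|g\|^2}{\sqrt{V_AN_h}}\Big\}.\tag{21}$$

If $h=\ell$, then $\sqrt{VV_AN_h}\le\sqrt3\,V$. Otherwise $h^2>r_1/4$, and
$$\sqrt{VV_AN_h}\le C\sqrt{VV_A}\,\ell/\sqrt{r_1}=Cn\ell^2r_1^2.$$
In both cases $\sqrt{VV_AN_h}\le Cn_Wr_{j,A}(W)^2$. The hypothesis of (iii) therefore makes (21) larger than $3\lambda\sqrt{wV}$.

By (19), $\|(P_{S_h}-P_{S_C})\hat\beta_j\|^2>2\lambda^2wV$. So $S_h$ beats both $S_C$ and $S_Z$ in (5), which proves (iii).

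*Estimation.* Let $S$ be any candidate space, and put $U=S+\hat S$. Compare the values of (5) at $\hat S$ and $S$, and cancel the part of $\hat\beta_j$ orthogonal to $U$. This gives
$$\|P_U\hat\beta_j-\tilde\beta_j\|^2\le\|(P_U-P_S)\hat\beta_j\|^2+2\lambda^2wV.$$
By (19) and the triangle inequality,
$$\|\tilde\beta_j-\beta_j\|\le2\operatorname{dist}(\beta_j,S)+C\sqrt{wV}.\tag{22}$$

If $\beta_j$ is constant, take $S=S_C$. This proves the first bound in Theorem 2(a). It also rules out $\tilde\beta_j=0$ under the hypothesis of (ii), and together with (i) this proves (ii).

Otherwise take $S=S_h$ with $h=h_2$. By (17), (18) and (20),
$$\frac{\operatorname{dist}(\beta_j,S_h)}{\sqrt{n_W}}\le\frac{\|g-d_h\|}{\sqrt{n_W}}\le C\Big(h^2+\sqrt{\frac{V_A}{nh^2}}+\sqrt{\frac{wV}{n\ell^2}}\Big).$$
Substituting (7) and using (22) gives (8). ∎

### A.3. Proof of Theorem 1(b), (c) and Theorem 2(b)

Let $H$ be the Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates the total variation distance, and $H^2$ is subadditive over products. Let $M_\mu=\frac12N(\mu,I)+\frac12N(-\mu,I)$. We first show that
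$$H(M_\mu,M_{\mu'})\le C|\mu-\mu'|\min\{1,|\mu|+|\mu'|\}.\tag{23}$$

Along the segment $\mu_t=\mu'+tu$ with $u=\mu-\mu'$, the score is
$$u^T\{y\tanh(\mu_t^Ty)-\mu_t\}.$$
The Fisher information is at most $|u|^2$, which is its value when the sign is observed. If $|\mu_t|\le1$, then $|\tanh x|\le|x|$ bounds it by $C|u|^2|\mu_t|^2$. Integrating the square root of the information along the segment proves (23).

*The priors.* Write $V=V_j$ and $V_A=V_{j|A}$. Define
$$v=\Sigma^{-1}\iota_j/V,\qquad v_A=\Sigma_{AA}^{-1}\iota_j/V_A,$$
with $v_A$ extended by zeros outside $A$. Both vectors have $j$th entry one, and
$$|v|_\Sigma^2=1/V\le|v_A|_\Sigma^2=1/V_A\le K.$$

Fix a smooth function $\phi$ with values in $[0,1]$ that equals one on $[3/8,5/8]^2$ and vanishes outside $[1/4,3/4]^2$. For dyadic $h\in[8/q,\ell]$, let $\phi_R$ be its rescaled copies on the dyadic squares $R\subset W$ of side $h$. With independent uniform signs $\varepsilon_R$, put
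$$\beta=r\sum_R\varepsilon_R\phi_R\,v_A,\qquad\beta^0=r\sum_R\varepsilon_R\phi_R\,(v_A-v).\tag{24}$$

If $r\le ch^2$, then (C4) shows that both surfaces satisfy (C3), and $\sup\|D^2\beta_j\|\le L$. Moreover $\beta_j^0\equiv0$, and $\beta_l\equiv0$ for $l\notin A$. A fixed fraction of the sites in $W$ have $\beta_j=0$, and a fixed fraction have $|\beta_j|=r$. Hence $\operatorname{sd}_W(\beta_j)\ge cr$ for all signs.

On a square $R$, the two priors give the responses the laws $M_{\mu_R}$ and $M_{\mu_R^0}$, up to a common known shift. By (C2) and (C4),
$$|\mu_R|^2+|\mu_R^0|^2\le Cr^2nh^2/V_A,\qquad|\mu_R-\mu_R^0|^2\le Cr^2nh^2/V.$$
By (23), the squared Hellinger distance between the two laws of the whole sample is at most
$$C\,\frac{r^2n\ell^2}{V}\min\Big\{1,\frac{r^2nh^2}{V_A}\Big\}.\tag{25}$$

*Theorem 1(b).* The assumption $V\le n\ell^6$ implies that both terms of (6) are at most $\ell^2$. Consider two choices:

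- $h=h_1$ and $r=c_\eta r_1$, where $r_1$ is the first term of (6);
- $h=\ell$ and $r=c_\eta\sqrt{V/(n\ell^2)}$.

In each case $h\ge cn^{-1/5}\ge8/q$ and $r\le4c_\eta h^2$. In the first case (25) is at most $Cc_\eta^4$, and in the second it is at most $Cc_\eta^2$. For small $c_\eta$, the total variation distance is thus at most $\eta$.

The rule labels $j$ as V with average probability at most $\eta$ under $\beta^0$, and hence at most $2\eta$ under $\beta$. The bound $2\eta$ therefore holds for some choice of signs. Using whichever term of (6) is larger proves (b).

*Theorem 1(c).* Compare $\beta=0$ with the constant vector $\beta=c_\eta\sqrt{V/n}\,v$. The two mean vectors of the responses are at distance $c_\eta$. For small $c_\eta$, the total variation distance is at most $\eta$, which proves (c).

*Theorem 2(b).* The same two-point comparison gives the term $\sqrt{V/n}$. If $V_A\ge n$, this term dominates and we are done.

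Otherwise use $\beta$ from (24) with $h=h_2$ and $r=ch^2$. Changing one sign moves the mean vector by at most $Cr\sqrt{nh^2/V_A}$, which is small for small $c$. By Assouad's argument (Tsybakov, 2009), any estimator of the signs then gets at least a quarter of them wrong on average. So, for some choice of signs, it gets at least an eighth of them wrong with probability at least $1/8$.

Given an estimator of $\beta_j$, estimate $\varepsilon_R$ by the sign of its average over the sites where $\phi_R=1$. Each wrong sign contributes at least $cr^2h^2$ to the mean squared error. Hence the rms error is at least $cr\asymp(V_A/n)^{1/3}$ with probability at least $1/8$. ∎

### A.4. Proof of Theorem 3

Write $\kappa_R=V_R/V_{A,R}$, so that $\sigma_R^2=V_R/\sqrt{2\kappa_R-1}$.

*Lower bound.* Define $v_R$ and $v_{A,R}$ as in A.3, with $H_R$ in place of $\Sigma$. Fix $\delta'>\delta$ and put $g_R^2=\delta'\sigma_R^2\sqrt{2/N}$. Use the two priors
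$$b_R=\varepsilon_Rg_Rv_{A,R},\qquad b_R=\varepsilon_Rg_R(v_{A,R}-v_R).$$
The second is supported on the null hypothesis. Under the first, the left side of (11) equals $\delta'\sqrt{2N}$ minus a nonnegative variable with mean $\delta'\sqrt{2/N}$. So (11) holds with probability tending to one.

The whitened observations $\xi_R=H_R^{1/2}\hat b_R$ have the laws $M_{\mu_R}$ and $M_{\mu_R^0}$ under the two priors, where
$$|\mu_R|^2=\frac{g_R^2}{V_{A,R}}=O(N^{-1/2}),\qquad|\mu_R^0|^2=\mu_R^T\mu_R^0=g_R^2\Big(\frac1{V_{A,R}}-\frac1{V_R}\Big).$$

Under the law with all $b_R=0$, use the expansion $\log\cosh x=x^2/2-x^4/12+O(x^6)$. It shows that the log-likelihood ratio of the first mixture is $U-\frac12\operatorname{Var}U+o_P(1)$, where
$$U=\tfrac12\sum_R\big\{(\mu_R^T\xi_R)^2-|\mu_R|^2\big\}.$$
The same holds for the second mixture, with $U^0$ defined from $\mu_R^0$. By Lyapunov's theorem, $(U,U^0)$ is asymptotically normal along subsequences on which its covariance converges. Furthermore,
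$$\operatorname{Var}(U-U^0)=\tfrac12\sum_R\big(|\mu_R|^4-|\mu_R^0|^4\big)=\tfrac12\sum_Rg_R^4/\sigma_R^4=\delta'^2.$$

By Le Cam's third lemma, the log-likelihood ratio between the two mixtures tends to $N(-\delta'^2/2,\delta'^2)$ under the null mixture. The Neyman–Pearson lemma then bounds the limiting power by $\Phi(\delta'+\Phi^{-1}(\eta))$. Now let $\delta'\downarrow\delta$.

*Upper bound.* Define $\theta_R$ by (16) with $H_R$ in place of $\Sigma$. The variance of $\theta_R^T\hat b_R$ and its covariance with $\hat b_{Rj}$ both equal $V_{A,R}$. Hence
$$z_R=\frac{\hat b_{Rj}}{\sqrt{V_R}},\qquad y_R=\frac{\theta_R^T\hat b_R-\hat b_{Rj}/\kappa_R}{\sqrt{V_{A,R}(1-1/\kappa_R)}}$$
are independent normal variables with variance one. When $\kappa_R=1$, set $y_R=0$.

Let $Q$ be the projection orthogonal to the vector $(V_R^{-1/2})_R$. Put $\tilde z=Qz$, $\mu=E\tilde z$, and
$$\Lambda=\operatorname{diag}\big(\sqrt{\kappa_R-1}\big),\qquad D=\operatorname{diag}\big((2\kappa_R-1)^{-1/2}\big).$$
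Under the null hypothesis, $\mu=0$. Under the alternative, $\mu_R=(b_{Rj}-c)/\sqrt{V_R}$ for some $c$, so (11) gives
$$\mu^TD(I+2\Lambda^2)\mu=\sum_R\sqrt{2\kappa_R-1}\,\mu_R^2\ge\delta\sqrt{2N}.\tag{26}$$

Under the alternative, $Ey-\Lambda\mu$ is a known linear function of $c$ and of the constant coefficients outside $A$. It therefore lies in a known subspace $E_0$ of dimension at most $p$. Put $\tilde y=(I-P_{E_0})y$, and
$$S=\tilde z^TD\tilde z-\operatorname{tr}D+2\tilde z^TD\Lambda\tilde y,\qquad s^2=2\operatorname{tr}D^2+4\|QD\Lambda\tilde y\|^2.$$
Reject if any of the following holds:
$$\|\tilde z\|^2>N+\tfrac12N^{0.6},\qquad\|P_{E_0}\Lambda\tilde z\|>N^{0.1},\qquad S/s>\Phi^{-1}(1-\eta).$$

Given $y$, the statistic $S$ is a quadratic polynomial in a standard normal vector. Its quadratic part $QDQ$ has operator norm at most one and squared Frobenius norm of order $N$. Diagonalizing it and expanding the characteristic function shows that $S$, once standardized, is asymptotically normal. The convergence is uniform in the linear part.

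Under the null hypothesis, $S$ has conditional mean $O(1)$ and conditional variance $s^2+O(1)$, where $s^2\ge cN$. The first two rejection events have probability tending to zero. So the size tends to $\eta$, uniformly in the other coefficients.

Under the alternative, the first event has probability tending to one if $\|\mu\|^2\ge N^{0.6}$. The second does so if $\|P_{E_0}\Lambda\mu\|\ge2N^{0.1}$.

In the remaining case, $\|\mu\|\le N^{0.3}$ and $\|E\tilde y-\Lambda\mu\|\le2N^{0.1}$. The conditional mean of $S$ then equals the left side of (26) plus $O_P(N^{0.4})$. Both $s^2$ and the conditional variance equal
$$2\operatorname{tr}D^2+4\operatorname{tr}(D^2\Lambda^2)+o_P(N)=2N+o_P(N).$$
By (26), the power is at least $\Phi(\delta+\Phi^{-1}(\eta))-o(1)$, uniformly over the alternative. ∎
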